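# The Attainable Convergence Rates of Min-Sum for Laplacian and Flow Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a regular graph, the error of the Min-Sum algorithm for voltages and electric flows is measured by the total variation distance between non-backtracking walks started at adjacent nodes. Rebeschini and Tatikonda obtain linear-time solvers when this distance decays at a rate independent of the size of the graph. We ask which rates can occur. For every degree $d\ge3$, the positive exponents $\beta$ for which arbitrarily large graphs have rate $t^{-\beta+o(1)}$ are exactly those in $(0,1/2]$. The distance stays above $c/\sqrt t$ until nearly the mixing time, and the smallest possible asymptotic constant is $\sqrt{(d-2)/(4\pi\lfloor d/2\rfloor)}$. The exponent $1/2$ is also a barrier on irregular graphs with bounded weights, bounded degrees, and minimum degree three. The main tool is an inequality for arbitrary Markov chains: if adjacent states are within total variation distance less than $1/(24\sqrt T)$ at a single time $T$, then this distance decays exponentially and the diameter is bounded.

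## 1. Introduction

**Dimension-free rates for Min-Sum.** Rebeschini and Tatikonda (2019) analyze Min-Sum message passing as a solver for Laplacian systems and electric flows. On $d$-regular graphs with $d\ge3$, they reduce its convergence to the decay of four coefficients $\gamma,\widetilde\gamma,\gamma_{\rm ave},\widetilde\gamma_{\rm ave}$. Each is a worst-case total variation (TV) distance between non-backtracking walks started at the two ends of an edge. A bound $\alpha e^{-\beta t}$ with constants independent of the graph gives running time $O(m\log1/\varepsilon)$ on $m$ edges. A bound $\alpha/t^\beta$ gives $O(m/\varepsilon^{1/\beta})$.

Their theorems allow any $\beta>0$, but their experiments show only two behaviors: exponential decay on complete graphs, and $\beta=1/2$ on tori and connected cycles. Is there a family of sparse graphs on which Min-Sum beats the torus? Which exponents occur, and which graphs are best? To our knowledge these questions have not been considered.

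**Previous literature on neighboring walks.** For ordinary random walks, the analogous coefficient has mostly been bounded from above. It is $O(t^{-1/2})$ on bounded-degree graphs of non-negative Ollivier curvature (Salez, 2022; Münch and Salez, 2023), an estimate that underlies the growth theorems of Brena et al. (2026). Hutchcroft and Lopez (2024) call the coefficient the total variation profile and derive isoperimetric bounds from a decay $t^{-\beta}$ with $\beta\in(0,1]$. Exponents below $1/2$ appear in related estimates on fractals (Alonso-Ruiz et al., 2021).

The closest lower bounds that we know are implicit in two arguments. Ledoux's (1994) proof of Buser's inequality, combined with Cheeger's inequality, bounds the sum of the coefficients up to the relaxation time of a reversible chain. On groups one can test against Lipschitz harmonic maps, in the spirit of Erschler and Karlsson (2010), Lee and Peres (2013) and Benjamini et al. (2015). Direct truncation of such a map loses a factor $\sqrt{\log t}$. For differences in time rather than space, a sharp threshold is known: $\limsup_t t\|K^{t+1}-K^t\|<1/e$ forces exponential convergence (Kalton et al., 2004).

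**Results.** We prove the following for Min-Sum.

- On every regular graph with $d\ge3$, all four coefficients are at least $c/\sqrt t$ at each time from an absolute constant until nearly the mixing time (Theorem 2). Thus $O(m/\varepsilon^2)$ is the best guarantee for the flow algorithm on any such family of unbounded diameter (Corollary 3).
- We find the optimal asymptotic constant for every $d\ge3$, and graphs that attain it (Theorem 4).
- Every exponent in $(0,1/2]$ occurs, for every $d\ge3$ (Theorem 5).
- Bounded irregularity of degrees and weights does not allow a larger exponent, as long as all degrees are at least three (Theorem 11).

The underlying results concern arbitrary Markov chains. For any nearest-neighbor chain on an infinite, connected, locally finite graph, the total variation profile is at least $1/(24\sqrt t)$ for all $t\ge1$ (Corollary 8). Hence the range $\beta>1/2$ in Hutchcroft and Lopez (2024) is empty, and the curvature bound has the right order on every infinite graph to which it applies. Theorem 10 is a spatial counterpart of the $1/e$ threshold.

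**Novelty in the analysis.** There are two main obstacles.

1. **Lack of submultiplicativity.** Unlike Dobrushin's coefficient, a coefficient restricted to adjacent nodes is not submultiplicative. We show that a local variance contracts instead, by a factor proportional to $\sqrt T$ times the coefficient. This needs no reversibility, degree bound, or control of volume growth.
2. **Lack of monotonicity.** The non-backtracking coefficients can vanish at one time and be positive at the next. We show that a small value at one time still controls the ordinary random walk, up to an exponentially small term.

**Structure of the paper.** Section 2 recalls the algorithm and its error. Section 3 states the results for regular graphs. Section 4 develops the general theory and then proves those results. Appendix A constructs almost harmonic functions, and Appendix B contains three technical estimates.

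**Remark 1 (Notation).** We write $v\sim w$ for adjacent nodes, $\operatorname{osc}(f)=\sup f-\inf f$, and $\operatorname{Lip}(f)=\sup_{v\sim w}|f(v)-f(w)|$. For a matrix $M$ with rows $M_v$, let
$$\|M\|=\sup_v\|M_v\|_1,\qquad [M]=\sup_{v\sim w}\tfrac12\|M_v-M_w\|_1 .$$
Then $[MM']\le[M]\,\|M'\|$. If $M$ has constant row sums, $[M]$ is the best constant in $\operatorname{Lip}(Mf)\le[M]\operatorname{osc}(f)$.

Suppose $M$ is non-negative with row sums at least $1$, and each $M_v$ is supported within distance $t$ of $v$. If two nodes are at distance $2t+1$, their rows have disjoint supports, so
$$[M]\ge 1/(2t+1).\tag{1}$$
The letters $c,C$ denote positive constants that may change from line to line.

## 2. Min-Sum Algorithm and Its Error

Let $G=(V,E,W)$ be a finite, simple, connected weighted graph without leaves, with $n$ nodes, $m$ edges and Laplacian $L$. Given external currents $b\perp1$, the voltages are $\nu^\star=L^+b$. The flow on $e=(v,w)$ is $x^\star_e=W_{vw}(\nu^\star_v-\nu^\star_w)$.

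**Computation trees.** Let $\hat\nu^t$ and $\hat x^t$ be the Min-Sum estimates of Rebeschini and Tatikonda (2019), with their initial messages. We only need the following description, established in their Section 5.

Label each node of the universal cover of $G$ by the node that it covers. The computation tree of $\hat x^t_e$ consists of the nodes within distance $t$ of a lift of $e$. The computation tree of $\hat\nu^t_v$ is the ball of radius $t+1$ around a lift of $v$. Ground the leaves, and inject the current $b_z$ at every other node labeled $z$. Then $\hat x^t_e$ is the current through the root edge, and $\hat\nu^t_v$ is the voltage of the root node.

The lift of $\nu^\star$ solves the same equations away from the leaves. Its difference from the tree voltage is therefore harmonic, with boundary values $\nu^\star$. Run the weighted random walk on the tree from either end of the root edge until it hits a leaf, and let $\mu_v,\mu_w$ be the laws of the label of that leaf. Then $x^\star_e-\hat x^t_e=W_{vw}(\mu_v(\nu^\star)-\mu_w(\nu^\star))$. Since $\nu^\star$ can be any function up to an additive constant,
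$$\operatorname{err}(t):=\sup_{b\ne0}\frac{\|x^\star-\hat x^t\|_\infty}{\operatorname{osc}(\nu^\star)}=\max_{e=(v,w)}W_{vw}\|\mu_v-\mu_w\|_{TV}.\tag{2}$$

**Regular graphs.** Let $G$ be $d$-regular with unit weights, $d\ge3$, and adjacency matrix $B$. Put
$$q=d-1,\qquad \kappa=(d-2)/d.$$
Let $A_t$ count non-backtracking walks of length $t$, and set
$$P^{(0)}=I,\qquad P^{(t)}=\frac{A_t}{dq^{t-1}}\quad(t\ge1),\qquad \widetilde P^{(t)}=\frac{A_0+\dots+A_t}{q^t}.$$
Let $Q^{(t)}=(P^{(t-1)}+P^{(t)})/2$ and $\widetilde Q^{(t)}=(\widetilde P^{(t-1)}+\widetilde P^{(t)})/2$. The four coefficients are
$$\gamma(t)=[P^{(t)}],\quad\widetilde\gamma(t)=[\widetilde P^{(t)}],\quad\gamma_{\rm ave}(t)=[Q^{(t)}],\quad\widetilde\gamma_{\rm ave}(t)=[\widetilde Q^{(t)}].$$

Rebeschini and Tatikonda define $\widetilde\gamma$ through the law $P^{(t,w)}_v$ of the non-backtracking walk from $v$ whose first step avoids $w$. In the universal cover, balls of radius $t$ around adjacent nodes differ by exactly $q^t$ leaves on each side. Hence $P^{(t,w)}_v-P^{(t,v)}_w=\widetilde P^{(t)}_v-\widetilde P^{(t)}_w$. So the definitions agree, and all four coefficients are at most $1$.

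The symmetry of the trees and the series and parallel laws give
$$\nu^\star-\hat\nu^t=P^{(t+1)}\nu^\star,\qquad \operatorname{err}(t)=\kappa_t\,\widetilde\gamma(t),\qquad \kappa_t=\Big(1+2\sum_{j=1}^tq^{-j}\Big)^{-1}\downarrow\kappa.\tag{3}$$
We use these directly computed prefactors in place of the recursively defined ones in their paper. The rows of $\widetilde P^{(t)}$ sum to $1/\kappa_t\le3$.

Finally, $BA_1=A_2+dI$ and $BA_t=A_{t+1}+qA_{t-1}$ for $t\ge2$; see Alon et al. (2007). Consequently each of the four matrix sequences satisfies
$$M_tB=qM_{t+1}+M_{t-1}.\tag{4}$$
This holds for $t\ge1$ for $P$ and $\widetilde P$, and for $t\ge2$ for $Q$ and $\widetilde Q$.

## 3. Results for $d$-Regular Graphs

The three theorems of this section are proved in Section 4.4. Throughout, $\delta$ denotes any one of the four coefficients. For a family $\mathcal G$ of connected regular graphs, $\delta^{\mathcal G}(t)$ is the supremum of $\delta(t)$ over $\mathcal G$. This is the best dimension-free bound for the family.

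### 3.1 Lower Bound at Every Time

Let $K=\frac12(I+B/d)$ be the lazy random walk. Define its mixing time by
$$\tau=\min\{s:\ \|K^s_v-K^s_w\|_{TV}\le\tfrac12\text{ for all }v,w\in V\}.\tag{5}$$
It is at least half the diameter.

**Theorem 2 (Lower bound).** *There are absolute constants $c,t_0>0$ such that, on every connected $d$-regular graph with $d\ge3$,*
$$\delta(t)\ge c/\sqrt t\qquad\text{whenever } t\ge t_0\text{ and } t\log t\le c\,\tau.$$

**Corollary 3 (Running time).** *Let $\mathcal G$ be a family of connected regular graphs of degrees at least $3$ and unbounded diameter. Then $\delta^{\mathcal G}(t)\ge c/\sqrt t$ for all $t\ge1$, with $c$ absolute. If $\|x^\star-\hat x^t\|_\infty\le\varepsilon\|\nu^\star\|_\infty$ for all $G\in\mathcal G$ and all $b$, then $t\ge c/\varepsilon^2$.*

*Proof.* Use Theorem 2 for $t\ge t_0$ and (1) for $t<t_0$. Since $\nu^\star\perp1$, we have $\|\nu^\star\|_\infty\le\operatorname{osc}(\nu^\star)$. The second claim then follows from (3). ∎

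In particular, a dimension-free exponential rate forces bounded diameter, and so does any exponent $\beta>1/2$. Both are impossible unless $n\le d^{O(1)}$.

### 3.2 Optimal Constant

**Example 1 (Necklaces).** Let $k=\lfloor d/2\rfloor$. Take a cycle of length at least $3$, replace each node by $k$ nodes, and replace each edge by a complete bipartite graph. If $d$ is odd, take two copies and join corresponding nodes. We call the resulting $d$-regular graphs necklaces. For $d=3$ they are the prisms.

**Theorem 4 (Optimal constant).** *Fix $d\ge3$ and let*
$$\alpha_d=\sqrt{\frac{d-2}{4\pi\lfloor d/2\rfloor}}.$$
*Every family $\mathcal G$ of connected $d$-regular graphs of unbounded size satisfies*
$$\limsup_{t\to\infty}\sqrt t\,\gamma^{\mathcal G}_{\rm ave}(t)\ge\alpha_d,\qquad\limsup_{t\to\infty}\sqrt t\,\widetilde\gamma^{\mathcal G}_{\rm ave}(t)\ge\alpha_d/\kappa.$$
*The same bounds hold for $\gamma^{\mathcal G}$ and $\widetilde\gamma^{\mathcal G}$, respectively. For the necklaces, both displayed upper limits are limits and equality holds.*

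**Example 2 (Tori).** The proof also shows that the tori of dimension $d/2$ have $\gamma_{\rm ave}^{\mathcal G}(t)\sim\sqrt{(d-2)/(4\pi t)}$. This confirms the rate observed numerically by Rebeschini and Tatikonda. Tori have the optimal exponent and miss the optimal constant by a factor $\sqrt{d/2}$.

### 3.3 Attainable Exponents

**Theorem 5 (All exponents up to $1/2$).** *For every $d\ge3$ and $\beta\in(0,1/2]$, there is a family $\mathcal G$ of connected $d$-regular graphs of unbounded size on which all four coefficients satisfy $\delta^{\mathcal G}(t)=t^{-\beta+o(1)}$.*

**Remark 6 (Scope).** On cycles the flow algorithm has rate $1/t$. That rate comes entirely from the prefactor in (3), which equals $1/(2t+1)$ when $d=2$. Our lower bounds are worst-case over $b$, as are the flow guarantees that they complement. We do not know whether $\limsup$ can be replaced by $\liminf$ in Theorem 4 with the same constant.

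## 4. Results for General Markov Chains and Weighted Graphs

In Sections 4.1 and 4.2, $G$ is any graph on a countable set, not necessarily connected. The matrix $K$ is any transition matrix such that $K_{xy}>0$ only if $y=x$ or $y\sim x$. We write $X_0,X_1,\dots$ for the chain and
$$\gamma_K(t)=[K^t].$$
This is non-increasing in $t$. A supremum over a countable family of chains is the coefficient of their disjoint union.

### 4.1 A Substitute for Submultiplicativity

**Theorem 7.** *For all integers $T,j\ge1$,*
$$\gamma_K(2jT)\le\big(24\sqrt T\,\gamma_K(T)\big)^{j/2}.$$

*Proof.* Put $\epsilon=\sqrt T\gamma_K(T)$. We may assume $24\epsilon<1$. For bounded $f$, let $\mathsf V_r(f)=\sup_x\operatorname{Var}_xf(X_r)$. The law of total variance gives
$$\mathsf V_{r+s}(f)\le\mathsf V_s(f)+\mathsf V_r(K^sf).\tag{6}$$

*Step 1: oscillation controls variance.* Consider the martingale $K^{T+r-i}f(X_i)$, $0\le i\le r$. Since $X_i$ equals or neighbors $X_{i-1}$, the conditional variance of its $i$-th increment is at most $\operatorname{Lip}(K^{T+r-i}f)^2\le\gamma_K(T)^2\operatorname{osc}(f)^2$. Hence
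$$\mathsf V_r(K^Tf)\le\epsilon^2\operatorname{osc}(f)^2\qquad(r\le T).\tag{7}$$

*Step 2: variance controls the gradient.* Let $x\sim y$, and let $m_x,m_y$ be the means of $f$ under $K^T_x,K^T_y$. The measure $\pi=K^T_x\wedge K^T_y$ has mass $1-\eta$ with $\eta<1/24$. By Cauchy–Schwarz,
$$|\pi(f-m_x)|=|(K^T_x-\pi)(f-m_x)|\le\sqrt{\eta\,\mathsf V_T(f)},$$
and likewise for $y$. Subtracting gives $(1-\eta)|m_x-m_y|\le2\sqrt{\eta\mathsf V_T(f)}$. Therefore
$$\operatorname{Lip}(K^Tf)^2\le\tfrac14\mathsf V_T(f).\tag{8}$$

*Step 3: variance contracts.* Fix $f$ with values in $[0,1]$ and define
$$w(t)=\sup\{\mathsf V_r(K^kf):\ k\ge t,\ 0\le r\le T\}.$$
We claim that
$$w(t+2T)\le24\epsilon\,w(t).\tag{9}$$
Fix $k\ge t+2T$, $r\le T$ and a starting point $x$. Put $N=T+r$ and $F=K^{k-T}f-K^{k+r}f(x)$. Then $Y_i=K^{N-i}F(X_i)$ is a martingale with $Y_0=0$ and $Y_N=F(X_N)$. Since $N\le2T$, (6) gives
$$\mathbf E[(Y_N-Y_i)^2\mid X_0,\dots,X_i]\le\mathsf V_{N-i}(F)\le2w(t).$$
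Up to an additive constant, $K^{N-i}F$ equals $K^TK^\ell f$ for some $\ell\ge t$. So (8) gives
$$(Y_i-Y_{i-1})^2\le4\operatorname{Lip}(K^{N-i}F)^2\le w(t).$$
Proposition 15, with $v=2w(t)$, now yields $(\mathbf E_xF(X_N)^4)^{1/2}\le12w(t)$.

For $a>0$ write $F=F_1+F_2$, where $F_1$ is $F$ truncated to $[-a,a]$. Then $|F_2|=(|F|-a)_+\le F^2/(4a)$. Apply (7) to $F_1$ and Jensen's inequality to $F_2$:
$$\big(\operatorname{Var}_xK^kf(X_r)\big)^{1/2}=\big(\operatorname{Var}_xK^TF(X_r)\big)^{1/2}\le2a\epsilon+\big(\mathbf E_xF_2(X_N)^2\big)^{1/2}\le2a\epsilon+\frac{3w(t)}a.$$
The infimum over $a$ is $\sqrt{24\epsilon w(t)}$, which proves (9).

By (7), $w(T)\le\epsilon^2$. Combining (8) and (9),
$$\operatorname{Lip}(K^{2jT}f)^2\le w((2j-1)T)\le\epsilon^2(24\epsilon)^{j-1}\le(24\epsilon)^j.$$
Take the supremum over $f$. ∎

**Corollary 8.**

1. *If $G$ has nodes at arbitrarily large finite distances, then $\gamma_K(T)\ge1/(24\sqrt T)$ for every $T\ge1$.*
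2. *If $G$ is connected and $\gamma_K(T)\le1/(96\sqrt T)$, then the mixing time (5) satisfies $\tau\le2T(2\log_2T+7)$.*

*Proof.* If the first claim failed, Theorem 7 would give exponential decay, contradicting (1).

For the second, take $j=\lceil2\log_2T\rceil+6$ and $s=2jT$. Then $j\le7T$ and $\gamma_K(s)\le2^{-j}\le1/(64T^2)$. Hence $(2s+1)\gamma_K(s)\le1/2$. By (1) the diameter is at most $2s$. The triangle inequality along shortest paths gives $\tau\le s$. ∎

### 4.2 The Sharp Threshold

To find the best constant, we compose an almost harmonic function with the resolvent of Brownian motion applied to the sign function.

**Lemma 9.** *Let $\theta>0$. Suppose that for every $N\ge1$ and $\eta>0$ there are functions $h_0,\dots,h_N$ and an edge $x\sim y$ with the following properties:*

- *$h_0(y)=0$ and $h_0(x)\ge1-\eta$;*
- *for every $k<N$ and every starting point $u$, the variable $\xi=h_{k+1}(X_1)-h_k(u)$ satisfies $|\xi|\le2$, $|\mathbf E_u\xi|\le\eta$ and $\mathbf E_u\xi^2\le\theta+\eta$.*

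*Then $\limsup_t\sqrt t\,\gamma_K(t)\ge1/\sqrt{2\pi\theta}$.*

*Proof.* Fix $z\in(0,1)$ and define $a>0$ by $\frac\theta2a^2e^{2a}=1-z$. Let $\phi(s)=\operatorname{sgn}(s)(1-e^{-a|s|})$. This function is $C^1$, with $|\phi'|\le a$ and $|\phi''|=a^2(1-|\phi|)$ away from $0$. For $|\xi|\le2$, Taylor's formula gives
$$|\phi(s+\xi)-\phi(s)-\phi'(s)\xi|\le\tfrac12a^2e^{2a}(1-|\phi(s)|)\,\xi^2.$$
Hence $\psi_k=\phi(h_k)-zK\phi(h_{k+1})$ satisfies
$$|\psi_k|\le(1-z)|\phi(h_k)|+(1-z)(1-|\phi(h_k)|)+C_a\eta=1-z+C_a\eta.$$
By telescoping,
$$\phi(h_0)=\sum_{k<N}z^kK^k\psi_k+z^NK^N\phi(h_N).$$
Taking the difference across the edge $x\sim y$,
$$\phi(1-\eta)\le2(1-z+C_a\eta)\sum_{k\ge0}z^k\gamma_K(k)+2z^N.$$
Let $N\to\infty$ and $\eta\to0$. Then, as $z\uparrow1$,
$$\sum_{k\ge0}z^k\gamma_K(k)\ge\frac{1-e^{-a}}{2(1-z)}\sim\frac1{\sqrt{2\theta(1-z)}}.$$
The claim follows because $\sum_{k\ge1}z^kk^{-1/2}\sim\sqrt{\pi/(1-z)}$. ∎

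**Theorem 10 (Dichotomy).** *Let $\theta>0$ satisfy $1-K_{xx}\le\theta$ for all $x$. Then either $\gamma_K$ decays exponentially, or*
$$\limsup_{t\to\infty}\sqrt t\,\gamma_K(t)\ge1/\sqrt{2\pi\theta}.$$

*Proof.* Suppose the decay is not exponential. For every $N$ and every $\eta\in(0,1)$, there is then an $s$ with $\gamma_K(s+N)>(1-\eta)\gamma_K(s)$. Choose an edge $x\sim y$ and a function $f$ with values in $[0,1]$ such that $K^{s+N}f(x)-K^{s+N}f(y)\ge(1-\eta)\gamma_K(s)$. Set
$$h_k=\frac{K^{s+N-k}f-K^{s+N}f(y)}{\gamma_K(s)}.$$
Then $\operatorname{Lip}(h_k)\le1$ and $h_k=Kh_{k+1}$. So $\xi$ has mean zero, $|\xi|\le2$, and
$$\mathbf E_u\xi^2\le\mathbf E_u(h_{k+1}(X_1)-h_{k+1}(u))^2\le\theta.$$
Apply Lemma 9. ∎

For $\theta\le1/2$, the symmetric walk on $\mathbb Z$ that moves with probability $\theta$ attains the constant. Its laws are symmetric and unimodal, so $\gamma_K(t)=K^t_{00}\sim(2\pi\theta t)^{-1/2}$.

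### 4.3 Min-Sum on Weighted Graphs

The exponent $1/2$ remains a barrier without regularity. Here our bound loses a logarithmic factor.

**Theorem 11.** *Let $G$ be as in Section 2, with all weights in $[1,U]$ and with between $3$ and $\Delta$ neighbors at each node. There is $c=c(\Delta,U)>0$ such that*
$$\operatorname{err}(t)\ge\frac c{\sqrt{t\log t}}\qquad\text{for }2\le t\le c\sqrt{\log n}.$$
*In particular, no such family of unbounded size has a dimension-free exponent above $1/2$.*

*Proof.* Constants may depend on $\Delta$ and $U$. By Proposition 14 there is $h$ with $\operatorname{Lip}(h)=1$ and $\eta:=\|Lh\|_\infty\le C/\sqrt{\log n}$. After adding a constant to $h$, there is an edge $e=(v,w)$ with $h(v)=1$ and $h(w)=0$. Start the walk on the computation tree at either end of the root edge. Let $S$ be the time at which it hits a leaf, and $X_i$ its label at time $i$.

The universal cover is a tree of minimum degree at least $3$. So the boundary of any finite set has weight at least $1/(3U)$ times the total weighted degree of the set. By Cheeger's inequality (Lyons and Peres, 2016, Chapter 6), the transition operator has $\ell^2$ norm $\rho\le1-1/(18U^2)$. The computation tree has at most $2\Delta^t$ nodes, so $\mathbf P(S>k)\le C\Delta^t\rho^k$. Thus there is an integer $k\le Ct$ with
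$$\mathbf ES\le k,\qquad\mathbf P(S>k)\le\frac1{16(t+1)}.$$
Choose $c$ so that $\eta k\le1/4$.

Until time $S$, the labels perform the weighted random walk on $G$. Hence $h(X_i)$ is a martingale with increments bounded by $2$, plus a drift of at most $\eta$ per step. Optional stopping gives $\mu_v(h)-\mu_w(h)\ge1/2$. Azuma's inequality at time $S\wedge k$ gives
$$\mathbf P(|h(X_S)|>a)\le\frac1{8(t+1)}\qquad\text{for }a=C\sqrt{t\log t}.$$
Since $|h(X_S)|\le t+1$, truncating $h$ to $[-a,a]$ changes each mean by at most $1/8$. Therefore $1/4\le2a\|\mu_v-\mu_w\|_{TV}$, and (2) concludes the proof. ∎

### 4.4 Proofs of Results for $d$-Regular Graphs

From now on $K=\frac12(I+B/d)$. The first lemma adapts the standard representation of the ordinary walk as a mixture of non-backtracking walks, used for instance by Lubetzky and Peres (2016).

Let $Z_1=1,Z_2,\dots$ be the walk on $\mathbb Z$ with steps $+1,0,-1$ of probabilities $\frac q{2d},\frac12,\frac1{2d}$. Its drift is $\kappa/2\ge1/6$. Let $Z'$ use the same steps, except that moves from $1$ to $0$ are suppressed. Then $Z'_s\ge Z_s$.

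**Lemma 12.** *For $s\ge1$,*
$$K^s=\mathbf E\,Q^{(Z'_s)}=\frac qd\,\mathbf E\big[\widetilde Q^{(Z_s)};\ \min_{i\le s}Z_i\ge1\big].$$

*Proof.* By definition, $K=Q^{(1)}=\frac qd\widetilde Q^{(1)}$. By (4), $KP^{(t)}=\frac qdQ^{(t+1)}+\frac1dQ^{(t)}$ for $t\ge1$, and likewise with tildes. Therefore
$$KQ^{(t)}=\tfrac q{2d}Q^{(t+1)}+\tfrac12Q^{(t)}+\tfrac1{2d}Q^{(t-1)}\qquad(t\ge1),$$
and likewise with tildes, under the conventions $Q^{(0)}=Q^{(1)}$ and $\widetilde Q^{(0)}=0$. Induct on $s$. ∎

The coefficients need not be monotone. On the Petersen graph, for example, $A_0+A_1+A_2$ is the all-ones matrix, and $\widetilde\gamma(2)=0<\widetilde\gamma(3)$. The next lemma replaces monotonicity.

**Lemma 13.** *For $t\ge2$, $\ \gamma_K(25t)\le9\,\delta(t)+9e^{-t/12}$.*

*Proof.* Let $M_t$ be the matrix sequence that defines $\delta$. Put $U_{-1}=0$ and $U_k=A_k+A_{k-2}+\cdots$. Then $U_{k+1}=BU_k-qU_{k-1}$, and $\|U_k\|=1+q+\dots+q^k\le2q^k$. Induction on $k$ using (4) gives
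$$q^kM_{t+k}+M_{t-k}=M_t(U_k-qU_{k-2})\qquad(1\le k\le t-1),$$
$$q^kM_{r+k}=M_rU_k-M_{r-1}U_{k-1}\qquad(r\ge2,\ k\ge0).$$
The first identity yields $\delta(t+k)\le3\delta(t)+q^{-k}$ for $0\le k\le t-1$. The second, with $r=2t-1$, then yields
$$\delta(s)\le2\delta(2t-1)+\delta(2t-2)\le9\delta(t)+2^{3-t}\qquad(s\ge2t-1).$$
If $\delta$ is an unaveraged coefficient, its averaged version obeys the same bound for $s\ge2t$, by the triangle inequality. In all cases, Lemma 12 gives
$$\gamma_K(25t)\le\gamma_K(24t+1)\le9\delta(t)+2^{3-t}+\mathbf P(Z_{24t+1}<2t).$$
Since $\mathbf EZ_{24t+1}\ge4t$, Hoeffding's inequality bounds the last term by $e^{-t/12}$. ∎

**Proof of Theorem 2.** If $50t(2\log_2(25t)+7)<\tau$, Corollary 8 gives $\gamma_K(25t)>1/(480\sqrt t)$. By Lemma 13,
$$\delta(t)\ge\frac1{4320\sqrt t}-e^{-t/12}.$$
The second term is at most half the first once $t$ exceeds an absolute constant. ∎

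**Proof of Theorem 4.** *Lower bound.* Let $K$ be the lazy walk on the disjoint union of the graphs in $\mathcal G$, and let $\eta\in(0,1)$. Apply Proposition 14 to a large member of $\mathcal G$, and extend by zero to the others. This gives $h$ with $\operatorname{Lip}(h)=1$ and $\|Lh\|_\infty\le\eta$.

At any node, the $d$ increments of $h$ lie in $[-1,1]$ and have a sum $s$ with $|s|\le\eta$. We claim that their squares sum to at most $2\lfloor d/2\rfloor+\eta^2$. This is clear for even $d$. For odd $d$, the sum of squares is maximized at a vertex of the polytope $\{g\in[-1,1]^d:\sum_i g_i=s\}$. At a vertex, $d-1$ coordinates are $\pm1$. Their sum is even, so it is zero and the last coordinate is $s$.

Lemma 9 therefore applies, with every $h_k$ equal to the same translate of $h$ and with $\theta=\lfloor d/2\rfloor/d$. Let $\alpha$ and $\widetilde\alpha$ be the two upper limits in the theorem. For each $\epsilon>0$, we have $Z_s\ge(1-\epsilon)\kappa s/2$ outside an event of exponentially small probability. Also, by the gambler's ruin formula,
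$$\frac qd\,\mathbf P\big(\min_{i\le s}Z_i\ge1\big)\to\frac qd\Big(1-\frac1q\Big)=\kappa.$$
Lemmas 9 and 12 now give
$$\frac1{\sqrt{2\pi\theta}}\le\limsup_{s\to\infty}\sqrt s\,\gamma_K(s)\le\sqrt{2/\kappa}\,\min(\alpha,\kappa\widetilde\alpha).$$
This is the stated bound, since $\kappa/(4\pi\theta)=\alpha_d^2$. The unaveraged bounds follow from $\gamma_{\rm ave}(t)\le(\gamma(t-1)+\gamma(t))/2$ and its analogue with tildes.

*Equality.* All necklaces are covered by the infinite necklace. A covering map can only decrease the coefficients, and at a fixed time it leaves them unchanged once the cycle is long enough. So it suffices to consider the infinite necklace.

This is a Cayley graph of $\mathbb Z\times H$, where $H=\mathbb Z_k$ or $\mathbb Z_k\times\mathbb Z_2$ and $k=\lfloor d/2\rfloor$. By Proposition 17, both $\gamma_{\rm ave}(t)$ and $\kappa\widetilde\gamma_{\rm ave}(t)$ equal
$$\big[e^{-(t/\kappa)(I-B/d)}\big]+O(1/t).$$
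Under this heat kernel, the $H$-coordinate is uniform and independent of the $\mathbb Z$-coordinate, up to an exponentially small TV error. The $\mathbb Z$-coordinate is a continuous-time simple random walk of variance $v=2kt/(d-2)$. Its law is symmetric and unimodal, so its TV distance from a unit shift equals its mass at zero. That mass is asymptotic to $(2\pi v)^{-1/2}=\alpha_d/\sqrt t$.

For Example 2, apply the same argument to $\mathbb Z^{d/2}$. There the coordinates are independent, each of variance $2t/(d-2)$. ∎

**Proof of Theorem 5.** Constants may depend on $d$ and $\beta$.

*Construction.* Put $\sigma=1-2\beta\in[0,1)$, $N_0=1$, and $N_\ell=2^{\lfloor\sigma\log_2\ell\rfloor}$ for $\ell\ge1$. The ratios $N_{\ell+1}/N_\ell$ lie in $\{1,2\}$, and no two consecutive ratios equal $2$. Take the rooted tree of depth $R$ in which each node at level $\ell<R$ has $N_{\ell+1}/N_\ell$ children. Join two copies by an edge between their roots, and regard each root as the parent of the other.

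A gadget is a complete graph on four nodes with one edge subdivided. It is attached to a tree node by an edge from the subdividing node. Attach gadgets until every degree is $3$. Finally, take the Cartesian product with the complete graph on $d-2$ nodes. Let $\mathcal G$ consist of these $d$-regular graphs, for all $R\ge1$.

A tree node has at most $2(j+1)^\sigma$ descendants $j$ levels below it. Hence balls of radius $r\ge1$ have at most $Cr^2$ nodes.

Every node $x$ is within bounded distance of a triangle, so it lies on a closed walk of bounded odd length. For any $f$, the value $2f(x)$ is an alternating sum of the terms $f(y)+f(z)$ along this walk. Thus $\sum_{y\sim z}(f(y)+f(z))^2\ge c\sum_xf(x)^2$, and the spectrum of $B/d$ lies in $[-1+c,1]$.

*A gradient estimate.* We claim that for every function $u$ and every integer $r\ge1$,
$$\operatorname{Lip}(u)\le C\big(r^{-2\beta}\|u\|_\infty+r^{2-2\beta}\|Lu\|_\infty\big).\tag{10}$$
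First let $d=3$. On a gadget and its attaching edge, all increments are at most $C\|Lu\|_\infty$. Indeed, $u$ minus its value at the attachment node solves a fixed Dirichlet problem on five nodes.

Now let $g$ be the increment of $u$ from the parent of a tree node $x$ to $x$. Let $k_j$ be the number of descendants $j$ levels below $x$, and $\bar u_j$ the average of $u$ over them. Sum $Lu$ over $x$, its descendants fewer than $j$ levels below it, and their gadgets. This gives
$$|g-k_j(\bar u_j-\bar u_{j-1})|\le Cr^{1+\sigma}\|Lu\|_\infty\qquad(1\le j\le r),$$
provided that these levels exist. Divide by $k_j$ and sum over $j$. Since $\sum_{j\le r}1/k_j\ge cr^{1-\sigma}$, we obtain (10) for this edge. If the subtree has depth less than $r$, summing over all of it gives $|g|\le Cr^{1+\sigma}\|Lu\|_\infty$ directly.

For $d>3$, write $u=\bar u+u'$, where $\bar u$ is the average over each complete fiber. Averaging commutes with $L$, so the cubic case applies to $\bar u$. We also have $Lu'=(L_3+(d-2)I)u'$, where $L_3$ is the Laplacian of the cubic factor. The maximum principle gives $\|u'\|_\infty\le2\|Lu\|_\infty/(d-2)$. This proves (10).

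*Upper bound.* Let $u=M_tf$, where $0\le f\le1$ and $M_t$ is any of the four sequences. Then $\|u\|_\infty\le3$. Fix $k\ge2$. By Proposition 16(i) and the location of the spectrum, $L^kM_t$ has $\ell^2$ operator norm at most $C_kt^{-k}$. Each of its rows is supported on at most $C_kt^2$ nodes, so $\|L^ku\|_\infty\le C_kt^{1-k}$.

The semigroup $e^{-sL}$ contracts the supremum norm. Expand it by Taylor's formula at the times $0,s,\dots,(k-1)s$ and invert the Vandermonde system. This gives the Landau–Kolmogorov inequality
$$s\|Lu\|_\infty\le C_k\big(\|u\|_\infty+s^k\|L^ku\|_\infty\big).$$
With $s=t^{1-1/k}$ we get $\|Lu\|_\infty\le C_kt^{-1+1/k}$. Now (10), with $r=\lceil\sqrt t\rceil$, yields $\delta^{\mathcal G}(t)\le C_kt^{-\beta+1/k}$ for every $k$.

*Lower bound.* Take $R>s$. On level $\ell$ of the two trees, define
$$h=\pm\Big(\tfrac12+\sum_{j=1}^\ell1/N_j\Big),$$
with opposite signs on the two copies. Extend $h$ to be constant along gadgets and fibers. It is harmonic except at level $R$, and $|h|\le C(\ell+1)^{2\beta}$. Hence $K^sh$ differs by $1$ across the central edge.

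The Varopoulos–Carne bound states that $K^s_{xy}\le2e^{-\operatorname{dist}(x,y)^2/(2s)}$ for symmetric $K$ (Lyons and Peres, 2016, Chapter 13). With the volume bound, it shows that the walk is within distance $C\sqrt{s\log s}$ of its start with probability at least $1-s^{-2}$. Truncating $h$ at height $C(s\log s)^\beta$ therefore changes both means by $O(1/s)$. So $\gamma_K(s)\ge c(s\log s)^{-\beta}$ for large $s$. Lemma 13 gives $\delta^{\mathcal G}(t)\ge c(t\log t)^{-\beta}$ for large $t$. ∎

## Appendix A. Almost Harmonic Functions

Every large graph of bounded degree carries a function whose Laplacian is much smaller than its gradient. The proof follows the argument that expanders do not embed well in $\ell^1$ (Linial et al., 1995).

**Proposition 14.** *Let $G$ be connected, with $n\ge2$ nodes, at most $\Delta$ neighbors per node, and weights in $[1,U]$. There is a function $h$ with $\operatorname{Lip}(h)=1$ and $\|Lh\|_\infty\le C(\Delta,U)/\sqrt{\log n}$.*

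*Proof.* Let $\Lambda$ be the maximum of $\operatorname{Lip}(h)/\|Lh\|_\infty$ over non-constant $h$. If $\|s\|_\infty\le1$, then $\|LL^+s\|_\infty\le2$, so $\operatorname{Lip}(L^+s)\le2\Lambda$. Let $F_u$ be the $u$-th row of the symmetric matrix $L^+$.

For $u\sim v$, the choice $s=\operatorname{sgn}(F_u-F_v)$ gives $\|F_u-F_v\|_1\le2\Lambda$. For $g\perp1$, the choice $s=\operatorname{sgn}g$ gives
$$\|g\|_1=g^TLL^+s\le2\Lambda U\sum_{\{u,v\}\in E}|g(u)-g(v)|.$$
Apply this to $g=F_z$ and sum over $z$. By the symmetry of $L^+$,
$$\sum_z\|F_z\|_1\le2\Lambda U\sum_{\{u,v\}\in E}\|F_u-F_v\|_1\le2\Lambda^2U\Delta n.$$
For any two nodes $u,v$, take $f=\operatorname{dist}(\cdot,v)$. Then
$$\operatorname{dist}(u,v)=(F_u-F_v)Lf\le U\Delta\,(\|F_u\|_1+\|F_v\|_1).$$
So the average distance is at most $4\Lambda^2U^2\Delta^2$. By the degree bound, it is at least $c(\Delta)\log n$. Hence $\Lambda\ge c\sqrt{\log n}$. ∎

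## Appendix B. Technical Results

The first result is a form of the classical energy inequality for martingales of bounded mean oscillation (Garsia, 1973). We include the proof to obtain the constant.

**Proposition 15.** *Let $Y_0=0,Y_1,\dots,Y_N$ be a martingale with increments $D_i$. Suppose that $D_i^2\le v$ and $\mathbf E[(Y_N-Y_i)^2\mid\mathcal F_i]\le v$ for all $i$. Then $\mathbf EY_N^4\le35v^2$.*

*Proof.* Expand $(Y_{i-1}+D_i)^4$ and use $4|Y_{i-1}D_i^3|\le2Y_{i-1}^2D_i^2+2D_i^4$. This gives
$$\mathbf EY_N^4\le8\,\mathbf E\sum_iY_{i-1}^2D_i^2+3\,\mathbf E\sum_iD_i^4.$$
The last expectation is at most $v^2$. Let $S_k=\max_{i\le k}Y_i^2$. By conditioning and Doob's inequality,
$$\mathbf E\sum_iS_{i-1}D_i^2=\mathbf E\sum_k(S_k-S_{k-1})\sum_{i>k}D_i^2\le v\,\mathbf ES_N\le4v^2.\qquad∎$$

Fix $d\ge3$. Each of the four sequences has the form $M_t=p_t(B/d)$ for polynomials $p_t$ that depend only on $d$. Let $\lambda=\lim_tp_t(1)$, which is $1$ without tildes and $1/\kappa$ with tildes. Put
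$$r_t(x)=p_t(x)-\lambda e^{-t(1-x)/\kappa}.$$

**Proposition 16.** *For $x\in[-1,1]$ and $t\ge1$:*

*(i) all four sequences satisfy $|p_t(x)|\le Ce^{-ct(1-|x|)}$;*

*(ii) the two averaged sequences satisfy $|r_t^{(j)}(x)|\le C_jt^{j-1}e^{-ct(1-|x|)}$ for every $j\ge0$.*

*Proof.* It suffices to treat large $t$. The characteristic equation of (4) is $q\zeta^2-dx\zeta+1=0$. For $|x|<1$ both roots have modulus less than $1$. Hence $p_t$ and $r_t$ are exponentially small on a complex neighborhood of any compact subset of $(-1,1)$.

At $x=1$ the roots are $1$ and $1/q$. On a complex neighborhood of $1$, we therefore have
$$p_t(y)=a(y)\zeta(y)^t+O(e^{-ct}),$$
where $a$ and $\zeta$ are analytic, $a(1)=\lambda$, and $\log\zeta(y)=-(1-y)/\kappa+O(|1-y|^2)$. A similar expansion holds near $-1$, with $\zeta(-1)=-1$. This proves (i).

For real $x\le1$ close to $1$ and complex $y$ with $|y-x|\le1/t$, the expansion gives
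$$|r_t(y)|\le C\big(|1-y|+t|1-y|^2\big)e^{-t(1-x)/2}+Ce^{-ct}\le Ct^{-1}e^{-ct(1-x)}.$$
Near $-1$, averaging multiplies the leading coefficient by $(1+1/\zeta)/2$, which vanishes at $-1$. The exponential term in $r_t$ is negligible there. So $|r_t(y)|\le Ct^{-1}e^{-ct(1+x)}$ for $x$ close to $-1$ and $|y-x|\le1/t$. Cauchy's estimates on discs of radius $1/t$ give (ii). ∎

For the Fourier analysis of non-backtracking walks on lattices, including the variance factor $1/\kappa$, see Fitzner and van der Hofstad (2013). We need the following $\ell^1$ estimate.

**Proposition 17.** *On a connected $d$-regular Cayley graph of $\mathbb Z^k\times H$, with $k\ge1$ and $H$ finite and abelian, the two averaged sequences satisfy*
$$\big\|M_t-\lambda e^{-(t/\kappa)(I-B/d)}\big\|=O(1/t).$$

*Proof.* For each character of $H$, let $\varphi(\xi)\in[-1,1]$, with $\xi\in(\mathbb R/2\pi\mathbb Z)^k$, be the Fourier symbol of $B/d$. Since $1\pm\varphi$ are smooth and non-negative, $|\nabla\varphi|^2\le C(1-|\varphi|)$.

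A point where $|\varphi|=1$ is a character equal to $1$ on all generators, or to $-1$ on all generators. There are at most two such points. Near each, $1-|\varphi|$ grows quadratically, because the generators span $\mathbb R^k$. Hence $\int e^{-ct(1-|\varphi|)}d\xi\le Ct^{-k/2}$.

In a derivative $\partial^{\mathbf a}r_t(\varphi)$, each term containing $r_t^{(j)}$ has at least $2j-|\mathbf a|$ factors that are first derivatives of $\varphi$. Each such factor gains $t^{-1/2}$ against the exponential in Proposition 16(ii). Therefore
$$|\partial^{\mathbf a}r_t(\varphi)|\le Ct^{|\mathbf a|/2-1}e^{-ct(1-|\varphi|)},\qquad\|\partial^{\mathbf a}r_t(\varphi)\|_{L^2}\le Ct^{|\mathbf a|/2-1-k/4}.$$
Apply Cauchy–Schwarz with the weight $(1+|z|^2/t)^k$, $z\in\mathbb Z^k$, and then Parseval's identity. Summing also over the characters of $H$,
$$\|r_t(B/d)\|\le Ct^{k/4}\sum_{|\mathbf a|\le k}t^{-|\mathbf a|/2}\|\partial^{\mathbf a}r_t(\varphi)\|_{L^2}\le C/t.\qquad∎$$
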